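# Parameter Transfer Without Shared Features: Inherited Upper Layers Provably Retrain a Fresh Input Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theories of parameter transfer usually attribute its benefit to input features that two tasks share. In practice, transfer also works when only upper or middle layers are inherited and the layers below them are re-initialized. We analyze this form of transfer for inherited networks of arbitrary depth. Inputs are Gaussian, the target task is an unknown rotation of the source task, and a fresh orthonormal first layer is trained by SGD beneath the frozen inherited layers. For every inherited network, we determine the limiting test error of small-step SGD with linearly many samples. This error is zero for every analytic network and almost every choice of its first layer. Under an expansion condition, the sample complexity is also polynomial in the number $k$ of filters. For random deep ReLU teachers this gives a superpolynomial separation. Transfer succeeds with $k^{O(1)}$ samples, with an exponent independent of depth, whereas for every $p$ there is a depth at which no method trained from scratch on $k^p$ samples explains more than 1% of the variance. Finally, we construct tasks on which partial inheritance succeeds, while inheriting nothing and inheriting everything both fail.

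## 1 Introduction

A downstream model often inherits only part of an upstream model. Yuan et al. (2025) study this practice for two-layer ReLU convolutional networks. In their analysis, the inherited first-layer filters store a signal vector common to both tasks, and the benefit vanishes with that vector. They leave deep networks as an open problem.

One of their experiments shows that depth calls for a different explanation. They copy layers 9–11 of a twelve-layer vision transformer into a new model, so everything below the inherited layers starts at random. The learngene method of Wang et al. (2022) is built on the same idea. Such layers do not touch the input and cannot store an input direction. At the start of training they receive random projections unrelated to the ones they were trained on. For them to be reused, their gradients must guide the fresh layers to the representation they expect.

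There is a reason to doubt that this can happen. Training a first layer beneath a fixed network is the *planted multi-index problem*, and Bietti et al. (2023) showed that gradient flow on it can be trapped with high probability. We therefore ask two questions: (i) which inherited networks can retrain a fresh first layer, and (ii) how many target samples does this save? Our contributions are the following.

- **An exact answer at any depth.** Each inherited network determines a subspace. With linearly many samples and a small step size, SGD recovers exactly that part of the target's first layer (Theorem 4.2). For every analytic network and almost every first layer, it recovers everything (Theorem 4.3). The output layer can be re-initialized as well (Corollary 4.4).
- **A superpolynomial saving.** We bound the sample complexity through an expansion constant of the inherited network, with no explicit dependence on its depth or width (Theorem 4.5). For random deep ReLU teachers the bound is a fixed polynomial, while no polynomial suffices from scratch (Theorem 4.7).
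- **Partial transfer can beat both extremes.** On some tasks, re-initializing the first layer gives vanishing error, whereas inheriting it places the model in a bad strict local minimum (Proposition 4.8).

The last result shows that the loss landscape need not be benign. SGD succeeds because the overlap between the fresh layer and the correct one starts near zero and then stays close to the positive semidefinite cone, where all parts of the inherited network push in the right direction.

## 2 Related Work

**Transfer Learning Theory:** Guarantees based on a shared representation go back to work such as Maurer et al. (2016) and Tripuraneni et al. (2020). Training dynamics have been analyzed for two-layer networks (Yuan et al., 2025; Boursier and Flammarion, 2026) and diagonal linear networks (Anguita et al., 2026), in each case with first-layer features carried over. Lee et al. (2023) show in a two-layer model that tuning only the first layer can be best under input shift. Artetxe et al. (2020) and Lu et al. (2022) show empirically that a new input layer can be trained beneath a frozen transformer body. We know of no earlier convergence theorem of this kind for an arbitrary inherited network.

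**Multi-Index Models and Feature Learning:** The closest work is Bietti et al. (2023), from whom we take the description of gradient flow through an overlap matrix and Hermite expansions. For a fixed, known link function, they prove success for radial links and failure for certain links with symmetries. We show that success is generic, and we allow the number of indices to grow.

Our subspace criterion is a form of the staircase property (Abbe et al., 2022; Dandi et al., 2024). Troiani et al. (2025) analyze Bayes-optimal message passing for the same multi-patch model with a fixed number of indices. Their overlaps evolve monotonically in the positive semidefinite cone. We show that gradient training preserves this cone too. The expansion constant below is modeled on quantum edge expansion (Hastings, 2007), and the comparison of SGD with an ODE is in the spirit of Ben Arous et al. (2022).

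## 3 Problem Setting

**Notations.** We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. A *contraction* is a matrix with $\|M\|\le1$. The projector onto a subspace $V$ is $\Pi_V$, and $\Pi^\perp=I-\Pi$. Let $\mathrm{St}(k,d)=\{W\in\mathbb R^{k\times d}:WW^\top=I\}$. The standard Gaussian law on $\mathbb R^{k\times P}$ is $\gamma$, the columns of $Z\sim\gamma$ are $z_1,\dots,z_P$, and $\|\cdot\|_q$ is the norm of $L^q(\gamma)$. Constants $c,C$ are absolute unless stated otherwise.

**Definition 3.1 (Data in Task 1).** The input $X\in\mathbb R^{d\times P}$ consists of $P$ patches with independent $\mathcal N(0,1)$ entries. The label satisfies $\mathbb E[y\mid X]=f_1(X)$.

**Definition 3.2 (Data in Task 2).** The input has the same law, and $\mathbb E[y\mid X]=f_2(X):=f_1(RX)$ for an unknown orthogonal $d\times d$ matrix $R$.

For example, $R$ may permute the pixels within each patch. The input directions relevant to the two tasks may be orthogonal, so that no feature is shared.

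A *block* is a locally Lipschitz function $G:\mathbb R^{k\times P}\to\mathbb R$ whose gradient has at most polynomial growth. The upstream model is
$$f^A(X)=G(W^AX),\qquad W^A\in\mathrm{St}(k,d).$$
A network whose first layer applies $k\le d$ filters to each patch takes this form once a $k\times k$ factor and the bias are absorbed into $G$. We do not restrict how it was trained, and we denote its source error by $\varepsilon_A^2=\mathbb E(f^A(X)-f_1(X))^2$. The correct first layer for Task 2 is $U=W^AR$, in the sense that $\mathbb E(G(UX)-f_2(X))^2=\varepsilon_A^2$.

> **Algorithm 1 (Transfer of upper layers).** The inputs are $G$, a step size $\eta$, and $\tau\in(0,1]$.
>
> 1. Freeze $G$ and draw $W_0$ uniformly from $\mathrm{St}(k,d)$.
> 2. For $t=0,\dots,N_2-1$, draw a new sample $(X,y)$ from Task 2 and an independent $\Xi\sim\gamma$. Set
> $$Z=\tau W_tX+\sqrt{1-\tau^2}\,\Xi,\qquad \Gamma_t=\tau\,(y-G(Z))\,\nabla G(Z)X^\top,$$
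> $$\Omega_t=W_t^\top\Gamma_t-\Gamma_t^\top W_t,\qquad W_{t+1}=W_t\exp(\eta\Omega_t).$$

This is online SGD on $\mathcal L(W)=\frac12\mathbb E(y-G(Z))^2$ with the standard geodesic step for an orthonormal layer (Edelman et al., 1998). Smooth blocks can use $\tau=1$. Taking $\tau<1$ injects noise during training, which lets us treat ReLU blocks. The test error is measured without this noise:
$$\mathcal E(W)=\mathbb E\big(G(WX)-f_2(X)\big)^2 .$$

Let $\mathsf T_n\in(\mathbb R^k\otimes\mathbb R^P)^{\otimes n}$ be the symmetric Hermite coefficients of $G$, normalized so that $\|G\|_2^2=\sum_n\|\mathsf T_n\|_F^2$. In matrix products, $\mathsf T_n$ is flattened so that its first $\mathbb R^k$ index labels the rows. Define the curvature constant
$$\Lambda=\Big\|\sum_{n\ge2}n(n-1)\tau^n\,\mathsf T_n\mathsf T_n^\top\Big\|.$$

**Definition 3.3.** A subspace $V\subseteq\mathbb R^k$ is *$G$-closed* if $\Pi_V^\perp\,\mathbb E[\nabla G(Z)\mid\Pi_VZ]=0$ almost surely. There is a smallest such subspace $V_G$ (Lemma C.1), with projector $\Pi_G$. The block is *irreducible* if $V_G=\mathbb R^k$.

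In words, knowing the features in a closed subspace produces no average gradient toward any other feature.

## 4 Main Results

**Condition 4.1.** There is $L\ge1$ such that the eighth moments of $G(Z)$, $\|\nabla G(Z)\|_F$ and the Task 2 label are at most $L^8$. Moreover, $\Lambda<\infty$.

The second requirement always holds when $\tau<1$. It holds for $\tau=1$ when $G$ has square-integrable weak second derivatives.

**Theorem 4.2 (With parameter transfer).** Fix $G,\tau,L$ satisfying Condition 4.1, and fix $\varepsilon,\delta\in(0,1)$. For every sufficiently large $T$ there is $c_*>0$, independent of $d$ and $R$, with the following property. If $d\ge1/c_*$, $\varepsilon_A\le c_*$, $\eta\le c_*/d$ and $N_2=\lfloor T/\eta\rfloor$, then with probability at least $1-\delta$:

1. $\|W_{N_2}U^\top-\Pi_G\|_F\le\varepsilon$.
2. $\big|\mathcal E(W_{N_2})-2\,\mathbb E\operatorname{Var}(G(Z)\mid\Pi_GZ)\big|\le\varepsilon$.

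In particular, an irreducible block reaches test error $\varepsilon$ from $O(d)$ target samples.

Say that $G$ *uses all channels* if no $\nu\neq0$ satisfies $\nu^\top\nabla G\equiv0$. Unused directions can simply be removed from the first layer. For a block that uses all channels, the limiting error in Theorem 4.2 is zero if and only if the block is irreducible. This is the typical case.

**Theorem 4.3 (Generic success).** Let $G$ be a real-analytic block that uses all channels. For Lebesgue-almost every $(\Theta,\beta)\in\mathbb R^{k\times k}\times\mathbb R^{k\times P}$, the block $Z\mapsto G(\Theta Z+\beta)$ is irreducible.

Here $\Theta$ is the factor absorbed from the first layer, and $\beta$ is its bias or positional embedding. All other weights are arbitrary. The theorem covers networks of any depth built from tanh, GELU and softmax attention.

The output layer can also be discarded, so that only the middle of the network is inherited.

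**Corollary 4.4 (Middle layers).** Let $G=(G_1,\dots,G_{k'})$ consist of linearly independent blocks, and suppose the scalar block $\langle\mathbb EG,G\rangle$ is irreducible. Let $y=U'^\top G(UX)$ with $U'\in\mathrm{St}(k',d')$. In the model $W'^\top G(WX)$, initialize $W$ and $W'$ uniformly, and train both on the squared loss with the step of Algorithm 1 and a fixed $\tau<1$. For fixed $\varepsilon,\delta$ and large $d,d'$, a suitable step size gives test error at most $\varepsilon$ from $O(d)$ samples, with probability at least $1-\delta$.

The constants above depend on $G$. To compare with training from scratch, we need to control them as $k$ grows. Put
$$b=\mathbb E\nabla G(Z),\qquad H_{pq}=\mathbb E\big[G(Z)\,(z_pz_q^\top-\mathbf 1(p=q)I)\big].$$
The *expansion constant* of $G$ is
$$h=\min_{0\le r<k}\ \min_{\operatorname{rank}\Pi=r}\ \frac{k}{(r+1)(k-r)}\Big(\tau\|\Pi^\perp b\|_F^2+\tau^2\sum_{p,q}\|\Pi^\perp H_{pq}\Pi\|_F^2\Big),$$
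where $\Pi$ ranges over orthogonal projectors. Let $\kappa=1+\Lambda/h$.

**Theorem 4.5 (Polynomial sample complexity).** Assume Condition 4.1 and $h>0$. Let $\varepsilon,\delta\in(0,1)$ and
$$Q\ge\Big(\frac{2kPL(1+1/h)}{\varepsilon\delta}\Big)^{C\kappa},\qquad T=\frac4h\log\frac{32k^2L^2}{\varepsilon}.$$
If $d\ge Q$, $\varepsilon_A\le1/Q$ and $\eta=1/(Qd)$, then $N_2=\lfloor T/\eta\rfloor\le Q^2d$ samples give $\mathcal E(W_{N_2})\le\varepsilon$ with probability at least $1-\delta$.

The requirement $d\ge Q$ can always be met by appending independent Gaussian coordinates to each patch. We next show that $\kappa$ is bounded by an absolute constant for random deep networks.

**Definition 4.6 (Deep ReLU teacher).** Let $P=2$, $\sigma(x)=\max\{x,0\}$, and
$$\psi_0(Z)=\frac{\operatorname{vec}Z}{\sqrt{2k}},\qquad \psi_j=\sqrt{2/m}\;\sigma(\mathsf W_j\psi_{j-1})\in\mathbb R^m,\qquad G^*=\langle w,\psi_J\rangle .$$
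The entries of $\mathsf W_1,\dots,\mathsf W_J$ and $w$ are independent $\mathcal N(0,1)$. The source function is $f_1(X)=G^*(U^*X)$ for a fixed $U^*\in\mathrm{St}(k,d)$, and labels are noiseless. We write $v_J>0$ for the limit of $\mathbb E\operatorname{Var}_ZG^*(Z)$ as $k,m\to\infty$.

**Theorem 4.7 (With and without parameter transfer).** There is an absolute constant $C_0$ such that, for every integer $p\ge1$, there are a depth $J$ and $\tau\in(0,1)$ with the following properties. Let $k$ be large, $m\ge k^{p+6}$, $d\ge k^{C_0}$, and let $R$ be any fixed orthogonal matrix.

1. **Without parameter transfer.** Every estimator based on $k^p$ target samples has test error at least $0.99\,v_J$, in expectation over the teacher and the samples. This holds even if it is given $U^*$, $R$ and $\mathsf W_1,\dots,\mathsf W_J$.
2. **With parameter transfer.** With probability $1-o(1)$ over the teacher, the following holds for every upstream model that satisfies Condition 4.1 with $L=k$ and has $\varepsilon_A\le k^{-C_0}$. Algorithm 1, with suitable $\eta$ and $N_2\le k^{2C_0}d$, reaches test error at most $1/k$ with probability at least $1-1/k$.

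Take $d=\lceil k^{C_0}\rceil$. Then transfer needs $O(k^{3C_0})$ samples, while $p$ is arbitrary. Knowing the correct first layer does not improve the lower bound, so here the saving comes from the upper layers.

Inheriting the first layer can even be harmful.

**Proposition 4.8 (Negative transfer).** There are absolute constants $c,C,\tau>0$ such that, for every $p\ge1$, large $k$ and $d\ge k^C$, there is a random ReLU teacher with the following properties. Let the upstream model equal the teacher, and let $R=-I$.

1. If nothing is inherited, every estimator based on $k^p$ target samples has expected test error at least $c_p>0$, where $c_p$ depends only on $p$.
2. With probability $1-o(1)$, the inherited first layer $W^A$ is a strict local minimizer of $\mathcal L$ on $\mathrm{St}(k,d)$, and $\mathcal E(W^A)\ge c$.
3. If only the upper layers are inherited, Algorithm 1 reaches test error $1/k$ from $k^Cd$ samples with probability $1-o(1)$.

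These two tasks use exactly the same input subspace. The harm in item 2 thus has a different cause from the weak shared signal identified by Yuan et al. (2025).

## 5 Discussion

Upper layers can carry transferable knowledge even when two tasks share no input feature, and gradient descent can reconnect them to a new input. Re-initialization contributes to this: it places the overlap near zero, from where the population dynamics never leave the positive semidefinite cone.

The analysis has limits. It relies on Gaussian inputs, an orthonormal first layer and a frozen inherited block. The accuracy of the upstream model is assumed. Theorem 4.2 does not describe longer runs for reducible blocks, and we have not optimized $C_0$. The paper contains no experiments. Two natural next steps are a nonlinear stack of fresh lower layers, and a sample complexity close to the number $dk$ of fresh parameters.

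## A Proof Sketch

The test error is governed by the overlap $M_t=W_tU^\top$. Appendix B shows that its drift has the Riccati form $B(M)-MB(M)^\top M$. The key fact, proved in Appendix C, is that $B$ is positive and monotone on positive semidefinite matrices, whatever the block. The flow from zero therefore stays in that cone, its trace increases, and it can stop only at a closed subspace (Appendix D).

Expansion makes the trace grow logistically, so the flow converges in time of order $h^{-1}\log(kL/\varepsilon)$. Over this time, perturbations grow only polynomially, which lets SGD follow the flow (Appendix E). Appendices F and G treat generic networks and deep ReLU teachers.

## B Gradient Calculation

For a $k\times k$ contraction $M$, write $\mathbf M=M\otimes I_P$ and $M^{[j]}=I_P\otimes\mathbf M^{\otimes j}$. Let $Z,Z'\sim\gamma$ be jointly Gaussian with $\mathbb E z_pz_q'^\top=\mathbf 1(p=q)M$. The standard Hermite identities give
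$$\mathbb E\,G(Z)G(Z')=\varphi(M):=\sum_{n\ge0}\langle\mathsf T_n,\mathbf M^{\otimes n}\mathsf T_n\rangle,\qquad
\mathbb E\,\nabla G(Z)\nabla G(Z')^\top=\sum_{n\ge1}n\,\mathsf T_nM^{[n-1]}\mathsf T_n^\top.\tag{B.1}$$
In particular, $\sum_nn\|\mathsf T_n\|_F^2\le L^2$. Hence, for contractions $M,M'$ and for $W,W'\in\mathrm{St}(k,d)$,
$$|\varphi(M)-\varphi(M')|\le L^2\|M-M'\|,\qquad \mathbb E\big(G(WX)-G(W'X)\big)^2=2\varphi(I)-2\varphi(WW'^\top).\tag{B.2}$$
Define
$$B(M)=\nabla_M[\varphi(\tau M)]=\sum_{n\ge1}n\tau^n\,\mathsf T_nM^{[n-1]}\mathsf T_n^\top,\qquad F(M)=B(M)-MB(M)^\top M .$$
The term $n=1$ of $B$ is $A:=\tau bb^\top$, and $\|A\|\le L^2$. The term $n=2$ is $\tau^2\sum_{p,q}H_{pq}MH_{pq}^\top$.

**Lemma B.1 (Update rule).** Define $E_t$ by $M_t=E_t+\eta\sum_{s<t}F(M_s)$. If $\eta d\le1$, then
$$\mathbb E\max_{t\le T/\eta}\|E_t\|_F\le CkPL^4(1+T)\big(d^{-1/2}+\varepsilon_A+\sqrt{\eta d}\big).$$

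*Proof.* Condition on $W_t=W$, and let $M=WU^\top$. Let $\Gamma^\circ,\Omega^\circ$ be the versions of $\Gamma_t,\Omega_t$ in which $y$ is replaced by $G(UX)$. With that label, the expected loss is $\varphi(I)-\varphi(\tau WU^\top)$.

Differentiate this loss along $We^{s\Omega}$ for a skew-symmetric $\Omega$. Since $Z$ has a density and $\nabla G$ grows polynomially, we may differentiate under the expectation. This gives $\langle\mathbb E\Gamma^\circ,W\Omega\rangle=\langle B(M)U,W\Omega\rangle$. Thus $W^\top\mathbb E\Gamma^\circ$ and $W^\top B(M)U$ have the same skew-symmetric part, and
$$W(\mathbb E\Omega^\circ)U^\top=W\big(W^\top B(M)U-U^\top B(M)^\top W\big)U^\top=F(M).$$

For $\|\Delta\|_F=1$, Hölder's inequality gives
$$|\langle\mathbb E(\Gamma_t-\Gamma^\circ),\Delta\rangle|\le\mathbb E\big[|f_2(X)-G(UX)|\,\|\nabla G(Z)\|_F\|\Delta X\|_F\big]\le CL\sqrt P\,\varepsilon_A .$$
It also gives $\mathbb E\|\Omega_t\|_F^2\le4\mathbb E\|\Gamma_t\|_F^2\le CL^4Pd$. Since $\Omega_t$ is skew-symmetric, $\|e^{\eta\Omega_t}-I-\eta\Omega_t\|_F\le\eta^2\|\Omega_t\|_F^2/2$.

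So $E_t$ is a sum of four terms:

- The initial overlap, with $\mathbb E\|M_0\|_F^2=k^2/d$.
- A bias of norm at most $CTL\sqrt P\varepsilon_A$.
- Taylor remainders of expected total norm at most $CTL^4P\eta d$.
- A martingale, whose expected maximal norm is at most $C(TL^4P\eta d)^{1/2}$ by Doob's inequality.

Adding these bounds proves the lemma. ∎

## C Preliminary Lemmas

**Lemma C.1.** Let $B_+=B-A$ and $\ell=4(L^2+\Lambda)$.

1. If $0\preceq S\preceq S'\preceq I$, then $0\preceq B(S)\preceq B(S')$, and this holds for each term of the series.
2. $V$ is $G$-closed if and only if $\operatorname{range}B(\Pi_V)\subseteq V$. Intersections of $G$-closed subspaces are $G$-closed.
3. On contractions, $\|B_+(M)\|\le\Lambda$ and $\|F(M)\|_F\le\ell\sqrt k$. In Frobenius norm, $B_+$ is $\Lambda$-Lipschitz, $M\mapsto B_+(M)-MB_+(M)^\top M$ is $4\Lambda$-Lipschitz, and $F$ is $\ell$-Lipschitz.

*Proof.* Item 1 holds because tensor powers preserve the order on positive semidefinite matrices.

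For item 2, apply (B.1) with $M=\Pi_V$. It shows that the second moment matrix of $\mathbb E[\nabla G\mid\Pi_VZ]$ is $\sum_nn\mathsf T_n\Pi_V^{[n-1]}\mathsf T_n^\top$. Both conditions are therefore equivalent to
$$\operatorname{range}\big(\mathsf T_n\Pi_V^{[n-1]}\big)\subseteq V\quad\text{for all }n\ge1.\tag{C.1}$$
The left side increases with $V$, so (C.1) is preserved under intersections.

For item 3, the bound $\|B_+(M)\|\le\Lambda$ follows from Cauchy–Schwarz and $\|M^{[n-1]}\|\le1$. The derivative of $B_+$ in direction $\Delta'$, paired with $\Delta$, is
$$\sum_{n\ge2}n(n-1)\tau^n\big\langle\mathsf T_n,(\boldsymbol\Delta\otimes\boldsymbol\Delta'\otimes\mathbf M^{\otimes(n-2)})\mathsf T_n\big\rangle
\le\sum_{n\ge2}n(n-1)\tau^n\|\Delta^\top\mathsf T_n\|_F\|\Delta'\mathsf T_n\|_F .$$
By Cauchy–Schwarz this is at most $\Lambda\|\Delta\|_F\|\Delta'\|_F$. Contractions form a convex set, so $B_+$ is $\Lambda$-Lipschitz. The remaining bounds follow by changing one factor at a time. ∎

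## D The Population System

Consider the equation $\dot S=F(S)$ with $S(0)=0$.

### D.1 Convergence

**Lemma D.1.** The solution exists for all $u\ge0$, satisfies $0\preceq S(u)\preceq\Pi_G$, and converges to $\Pi_G$.

*Proof.* Let $\mathcal K=\{S:0\preceq S\preceq\Pi_G\}$. Its tangent cone at $S$ consists of the symmetric matrices supported on $V_G$ whose quadratic form is nonnegative on $\ker S$ and nonpositive on $\ker(I-S)$.

For $S\in\mathcal K$, Lemma C.1 gives $0\preceq B(S)\preceq B(\Pi_G)$. Hence $F(S)=B(S)-SB(S)S$ is symmetric and supported on $V_G$. If $Sx=0$, then $x^\top F(S)x=x^\top B(S)x\ge0$. If $Sx=x$, then $x^\top F(S)x=0$. So $F(S)$ lies in the tangent cone. By Nagumo's theorem, a Lipschitz field that lies in the tangent cone at every point of a compact convex set generates a global flow in that set.

We have $\frac{d}{du}\operatorname{tr}S=\operatorname{tr}\big(B(S)(I-S^2)\big)\ge0$, and the trace is bounded. Choose $u_j\to\infty$ along which this derivative tends to zero and $S(u_j)\to S_*$. Then $B(S_*)(I-S_*^2)=0$, so the range of $B(S_*)$ lies in $V:=\ker(I-S_*)$.

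Since $\Pi_V\preceq S_*$, the range of $B(\Pi_V)$ also lies in $V$. Thus $V$ is $G$-closed and contains $V_G$, which forces $S_*=\Pi_G$. Finally, $\Pi_G-S(u)$ is positive semidefinite and its trace decreases to zero. ∎

**Lemma D.2.** For all $u\ge0$, $\ \|I-S(u)\|\le2k^2e^{-hu/2}$.

*Proof.* Let $s_1,\dots,s_k$ be the eigenvalues of $S$, and let $s=\sum_is_i$. Use $I-S^2\succeq I-S$ and keep only the first two terms of $B$. In an eigenbasis of $S$, this gives
$$\dot s\ge\sum_iA_{ii}(1-s_i)+\tau^2\sum_{p,q}\sum_{i\ne j}(H_{pq})_{ij}^2(1-s_i)s_j .$$
Let $\Pi$ project onto a random set of eigenvectors, in which the $i$-th is included independently with probability $s_i$. Let $r$ be its rank. The right side equals
$$\mathbb E\Big[\tau\|\Pi^\perp b\|_F^2+\tau^2\sum_{p,q}\|\Pi^\perp H_{pq}\Pi\|_F^2\Big]\ge\frac hk\,\mathbb E(r+1)(k-r)=\frac hk\big[(s+1)(k-s)-\operatorname{Var}r\big].$$
Moreover, $\operatorname{Var}r=\sum_is_i(1-s_i)\le s(k-s)/k\le(s+1)(k-s)/2$. Hence $\dot s\ge\frac h{2k}(s+1)(k-s)$.

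It follows that $(k-s)/(s+1)$, which starts at $k$, decays at rate at least $h/2$. Therefore $\|I-S\|\le k-s\le k(k+1)e^{-hu/2}$. ∎

### D.2 Stability

For deep ReLU teachers, $\|A\|$ is of order $1$ and $h$ is of order $1/k$. A Grönwall bound based on $\ell$ would then be exponential in $k$. The next lemma avoids this loss.

**Lemma D.3.** Let $\alpha(u)=\min\{L^2,\,2/u+2\Lambda\}$. For every contraction $M$, with $\Delta=M-S(u)$,
$$\langle\Delta,F(M)-F(S(u))\rangle\le\big(4\Lambda+2\alpha(u)+L^2\|\Delta\|_F\big)\|\Delta\|_F^2 .$$

*Proof.* Write $B=B(S(u))$, $N=(I+S)^{-1}$ and $\Sigma=(I-S)N=2N-I$. Since $NS=I-N$,
$$\dot\Sigma=-2\big[NBN-(I-N)B(I-N)\big]=-(B\Sigma+\Sigma B).$$
Hence $\Sigma=YY^\top$, where $\dot Y=-BY$ and $Y(0)=I$. As $B\succeq0$, we have $\|Y\|\le1$.

Put $s=\min\{u,1/\Lambda\}$. Duhamel's formula gives
$$Y(u)=e^{-As}Y(u-s)-\int_0^se^{-Av}B_+(S(u-v))\,Y(u-v)\,dv .$$
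Since $\|A^{1/2}e^{-Av}\|\le(2ev)^{-1/2}$, we obtain
$$\|A^{1/2}Y(u)\|^2\le\frac{(1+2\Lambda s)^2}{2es}\le\frac2s .$$
Together with $\|A\|\le L^2$, this yields $\|A^{1/2}Y(u)\|^2\le\alpha(u)$.

Now $I-S=YY^\top(I+S)$. Completing the square, for every vector $x$,
$$x^\top ASx=\|A^{1/2}x\|^2-\langle A^{1/2}x,A^{1/2}(I-S)x\rangle\ge-\tfrac14\|A^{1/2}(I-S)x\|^2\ge-\alpha(u)\|x\|^2 .$$
The contribution of $A$ to $F(M)-F(S)$ is $-(\Delta AS+SA\Delta+\Delta A\Delta)$. Apply the last inequality to the rows and to the columns of $\Delta$. The inner product of this contribution with $\Delta$ is then at most $2\alpha(u)\|\Delta\|_F^2+L^2\|\Delta\|_F^3$. The contribution of $B_+$ is at most $4\Lambda\|\Delta\|_F^2$ by Lemma C.1. ∎

## E The Stochastic System

### E.1 Tracking the Flow

**Lemma E.1.** Let $L^2T\ge1$, and let $M_t=E_t+\eta\sum_{s<t}F(M_s)$ be any sequence of contractions. Put
$$\omega=\max_{t\le T/\eta}\|E_t\|_F+\eta\ell\sqrt k,\qquad \mathcal A=(\ell T)^5e^{8\Lambda T}.$$
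If $\mathcal A\omega\le1/(L^2T)$, then $\|M_t-S(t\eta)\|_F\le\mathcal A\omega$ for all $t\le T/\eta$.

*Proof.* For $u\in[0,T]$ define
$$M(u)=M_{\lfloor u/\eta\rfloor},\qquad \Delta=M(u)-S(u),\qquad \bar\Delta=\int_0^uF(M(v))\,dv-S(u).$$
Then $\|\Delta-\bar\Delta\|_F\le\omega$. The function $g=(\|\bar\Delta\|_F^2+\omega^2)^{1/2}$ is absolutely continuous, $g(0)=\omega$, and $\|\Delta\|_F\le2g$.

Let $\mu(u)=4\Lambda+2\alpha(u)+1/T$, so that $\mu\le\ell$. As long as $2g\le1/(L^2T)$, Lemmas C.1 and D.3 give
$$g\dot g=\langle\bar\Delta,F(M)-F(S)\rangle\le\mu\|\Delta\|_F^2+\ell\omega\|\Delta\|_F\le\mu g^2+4\ell\omega g .$$
We have $\int_0^T\alpha\le1+2\log(L^2T)+2\Lambda T$. Grönwall's inequality and $L^2\le\ell/4$ therefore yield
$$2g\le10e^3\,\ell T\,(L^2T)^4e^{8\Lambda T}\omega<\mathcal A\omega .$$
By continuity, the restriction on $g$ holds throughout $[0,T]$. ∎

### E.2 Test Error Analysis

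By (B.2) and the triangle inequality,
$$\Big|\sqrt{\mathcal E(W_t)}-\sqrt{2\varphi(I)-2\varphi(M_t)}\Big|\le\varepsilon_A.\tag{E.1}$$

*Proof of Theorem 4.2.* By Lemma D.1, $S(u)$ is as close to $\Pi_G$ as we wish for all $u\ge T-1$, once $T$ is large. Fix such a $T$. By Lemma B.1 and Markov's inequality, $\mathcal A\omega$ is as small as we wish with probability $1-\delta$, once $c_*$ is small. Lemma E.1 then gives item 1 with any prescribed accuracy. Item 2 follows from (E.1), (B.2) and the identity $\varphi(I)-\varphi(\Pi_G)=\mathbb E\operatorname{Var}(G\mid\Pi_GZ)$. ∎

*Proof of Theorem 4.5.* Taking $\Pi=0$ in the definition of $h$ shows that $h\le L^2$. Hence $L^2T\ge1$ and $\ell\le4\kappa L^2$. Also $e^{8\Lambda T}\le(32k^2L^2/\varepsilon)^{32\kappa}$.

Let $Q_0=2kPL(1+1/h)/(\varepsilon\delta)$. Then $T$, $\ell$ and $\mathcal A$ are all at most $Q_0^{O(\kappa)}$. By Lemma B.1 and Markov's inequality, $\omega\le Q_0^{O(\kappa)}Q^{-1/2}$ with probability at least $1-\delta$. If the constant in the theorem is large enough, then
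$$\mathcal A\omega\le\min\Big\{\frac1{L^2T},\ \frac\varepsilon{16L^2}\Big\},\qquad N_2\eta\ge T/2,\qquad N_2\le Q^2d .$$
Lemmas D.2 and E.1 give $\|I-M_{N_2}\|\le\varepsilon/(8L^2)$. By (B.2) and (E.1), $\mathcal E(W_{N_2})\le\varepsilon/2+2\varepsilon_A^2\le\varepsilon$. ∎

*Proof of Corollary 4.4.* Define a scalar block on $k+k'$ channels and $P+1$ patches by $\tilde G=\langle z',G(Z)\rangle$. Here $Z$ is the upper-left $k\times P$ part of the argument, and $z'$ is its lower-right $k'\times1$ part.

Let $\tilde M=WU^\top\oplus W'U'^\top$. The expected training loss is a constant minus $\tau^{-1}\tilde\varphi(\tau\tilde M)$, and the test error is $2\tilde\varphi(I)-2\tilde\varphi(\tilde M)$. Each column of $\nabla\tilde G$ is supported on one of the two groups of channels, so $\tilde B$ is block diagonal.

Apply the proof of Lemma B.1 to $W$ and to $W'$. The stochastic gradients have second moment $O(d)$, and the initial overlap is $O(d^{-1/2}+d'^{-1/2})$. So $\tilde M_t$ follows the field $\tilde F$ with step $\eta/\tau$, and $\max_t\|E_t\|_F\to0$ in probability as $d,d'\to\infty$ and $\eta d\to0$. As in Theorem 4.2, it remains to show that $\tilde G$ is irreducible.

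The flow stays block diagonal, so its limit gives $V_{\tilde G}=V\oplus V'$. Closedness of this subspace says two things: $\mathbb E[G\mid\Pi_VZ]\in V'$, and $V$ is closed for $\langle v',G\rangle$ for every $v'\in V'$. The first gives $\mathbb EG\in V'$. The second then gives $V=\mathbb R^k$. Now the first reads $G(Z)\in V'$, and linear independence gives $V'=\mathbb R^{k'}$. ∎

## F Generic Networks

*Proof of Theorem 4.3.*

**Step 1: a slice on which the gradients span $\mathbb R^k$.** For a subspace $V$, let $\mathcal S(\beta,V)$ be the span of the columns of $\nabla G(Z)$ over $Z\in\beta+V^P$. Let $s_r$ be its largest dimension over all $\beta$ and all $V$ with $\dim V\le r$. Then $s_0\ge1$. We claim that $s_{r+1}=s_r$ implies $s_r=k$.

Take $(\beta,V)$ attaining $s_r$. By continuity of $\nabla G$, we have $\dim\mathcal S(\beta',V)=s_r$ for all $\beta'$ in a ball around $\beta$. Suppose two points $\beta',\beta''$ of the ball differ in a single column, by a vector $x$. Both $\mathcal S(\beta',V)$ and $\mathcal S(\beta'',V)$ lie in $\mathcal S(\beta',V+\mathbb Rx)$, whose dimension is at most $s_r$. So they coincide.

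Changing one column at a time shows that $\mathcal S(\cdot,V)$ is constant on the ball. The columns of $\nabla G$ thus lie in $\mathcal S(\beta,V)$ on the ball, and everywhere by analyticity. Since $G$ uses all channels, $s_r=k$.

The claim gives $s_{k-1}=k$. So there are a hyperplane $E$ and a point $\beta_0$ with $\mathcal S(\beta_0,E)=\mathbb R^k$.

**Step 2: one irreducible example with $\Theta$ invertible.** We use induction on $k$, the case $k=0$ being trivial. The restriction of $G$ to $\beta_0+E^P$ uses all of its $k-1$ channels. By induction, there are $\beta\in\beta_0+E^P$ and $\Theta'\in\mathbb R^{k\times(k-1)}$ with range $E$ such that $Z_1\mapsto G(\beta+\Theta'Z_1)$ is irreducible.

Fix $x\notin E$, and put $\Theta_s=[\Theta',\,sx]$ and $G_s(Z)=G(\beta+\Theta_sZ)$. Suppose that every $G_s$ with $s>0$ has a proper closed subspace $V_s$, with projector $\Pi_s$. This means that
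$$\Pi_s^\perp\Theta_s^\top\,\mathbb E_{Z'\sim\gamma}\nabla G\big(\beta+\Theta_s(\Pi_sZ+\Pi_s^\perp Z')\big)=0\quad\text{for all }Z.\tag{F.1}$$
Along a sequence $s\to0$, the spaces $V_s$ converge to a proper subspace $V_0$. It is $G_0$-closed by dominated convergence. Since $G_0$ ignores the last channel, $\mathbb R^{k-1}$ is $G_0$-closed, and hence so is $V_0\cap\mathbb R^{k-1}$. Irreducibility of the restricted block forces $V_0=\mathbb R^{k-1}$.

Choose unit vectors $\nu_s\in\Theta_sV_s^\perp$, and pass to a subsequence with $\nu_s\to\nu$. By (F.1), $\nu_s^\top$ annihilates the expectation appearing there. In the limit, $\nu^\top\nabla G(\beta+\Theta'Z_1)=0$ for all $Z_1$. This contradicts Step 1, so some $G_s$ with $s>0$ is irreducible.

**Step 3: almost every $(\Theta,\beta)$.** Substituting $Y=\Theta Z+\beta$ in the Gaussian integrals shows that the Hermite coefficients of $G(\Theta Z+\beta)$ are real-analytic on $\{\det\Theta\ne0\}$.

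By (C.1), the smallest closed subspace is spanned by vectors obtained through finitely many operations of the following kind. Contract all but the first channel index of some $\mathsf T_n$ with previously obtained vectors, and fix its patch indices. The process starts with $n=1$. Each resulting vector is analytic in $(\Theta,\beta)$.

At the point from Step 2, some $k$ of these vectors have nonzero determinant. That determinant is therefore nonzero almost everywhere on the same component of $\{\det\Theta\neq0\}$. Multiplying $\Theta$ on the right by a reflection preserves irreducibility and covers the other component. ∎

## G Deep ReLU Networks

Throughout this appendix, $D=2k$, $J\ge2$ is fixed, $m\ge k^{p+6}$ and $k\to\infty$. "With high probability" means with probability $1-o(1)$. Constants $C_J$ depend only on $J$.

### G.1 The Covariance of the Teacher

Let $\chi(\rho)=\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)/\pi$ be the ReLU kernel of Cho and Saul (2009). Write its $J$-fold composition as $\chi_J(\rho)=\sum_na_n\rho^n$, so that $\sum_na_n=1$. The series of $\chi$ begins $1/\pi+\rho/2$, and its coefficients are nonnegative with infinitely many positive. Hence every $a_n$ is positive when $J\ge2$.

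Given the hidden weights, $G^*$ is a Gaussian process with covariance $K_m(Z,Z')=\langle\psi_J(Z),\psi_J(Z')\rangle$, and $\mathbb E\operatorname{tr}K_m=1$. With $\hat Z=Z/\|Z\|_F$, put
$$K(Z,Z')=D^{-1}\|Z\|_F\|Z'\|_F\,\chi_J(\langle\hat Z,\hat Z'\rangle).$$
We view both kernels as operators on $L^2(\gamma)$. The following estimate is of the type proved by Daniely et al. (2016).

**Lemma G.1.** $\mathbb E\|K_m-K\|_{\mathrm{HS}}^2\le C_J/m$.

*Proof.* By homogeneity, it suffices to treat two inputs with $\|\psi_0\|=1$. Let $q,q',t$ be the diagonal and off-diagonal entries of their Gram matrix at layer $j$. Let $e_j$ be the largest deviation of these entries from $1,1,\chi_j(\rho)$, where $\rho$ is the input correlation.

Given layer $j$, the next three entries are averages of $m$ independent terms. Their means are $q$, $q'$ and $s\chi(t/s)$ with $s=\sqrt{qq'}$, and each term has variance at most $6(1+e_j)^2$. Both partial derivatives of $s\chi(t/s)$ lie in $[0,1]$, and $|s-1|\le e_j$. Thus
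$$\|e_{j+1}\|_{L^2}\le2\|e_j\|_{L^2}+C(1+\|e_j\|_{L^2})/\sqrt m .$$
Iterate from $e_0=0$ and integrate over $Z,Z'$. ∎

The eigenfunctions of $K$ with nonzero eigenvalue are $D^{-1/2}\|Z\|_F\,Y(\hat Z)$, where $Y$ is a spherical harmonic. Let $\lambda_n$ be the eigenvalue in degree $n$. Its multiplicity $\mu_n\sim D^n/n!$ increases with $n$, and $\sum_n\lambda_n\mu_n=1$.

Each power $\rho^j$ is a convex combination of normalized Gegenbauer polynomials, and the polynomial of degree $n$ tends to $\rho^n$ as $D\to\infty$. Dominated convergence gives $\lambda_n\mu_n\to a_n$. In particular, $\lambda_2\sim a_2/(2k^2)$ and $v_J=1-a_0$.

### G.2 Training from Scratch

*Proof of Theorem 4.7, item 1.* We use the eigenvalue argument of Micchelli and Wahba (1981). Given the hidden weights and the inputs, $N\le3k^p$ labels are $N$ linear functionals of $w$. The posterior covariance of $w$ is the identity minus a projector of rank at most $N$. So the Bayes error is at least $\operatorname{tr}K_m$ minus the sum of the $N$ largest eigenvalues of $K_m$. That sum is at most
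$$\sum_{n\le p}\lambda_n\mu_n+\frac N{\mu_{p+1}}+\sqrt N\,\|K_m-K\|_{\mathrm{HS}} .$$
By Lemma G.1, every estimator has expected test error at least
$$\sum_{n>p}a_n-o(1).\tag{G.1}$$

Since $\chi(0)=1/\pi$ and $a_0=\chi_J(0)$,
$$\sum_{n=1}^pa_n\le\pi^p\big(\chi_J(1/\pi)-\chi_J(0)\big)=\pi^p\big(\chi(a_0)-a_0\big).$$
As $J\to\infty$ we have $a_0\to1$, because $\chi(x)>x$ on $[0,1)$. Since $\chi(1)=\chi'(1)=1$, the right side is $o(1-a_0)$. Choose $J$ so that it is at most $0.005\,v_J$. Then (G.1) exceeds $0.99\,v_J$ for large $k$. ∎

### G.3 Expansion and Curvature

**Lemma G.2.** There is $\tau=\tau(J)\in(0,1/3]$ such that, with high probability, the block $G^*$ has the following properties. Here $H=H_{12}$, and $c,C$ do not depend on $J$.

1. Condition 4.1 holds with $L=\sqrt k$. Moreover, $a_1/2\le\|b\|_F^2\le2$ and $\|\mathsf T_3\|_F^2\ge a_3/2$.
2. For every $r$ and every projector of rank $r$, $\ \|\Pi^\perp H\Pi\|_F^2+\|\Pi^\perp H^\top\Pi\|_F^2\ge c\lambda_2r(k-r)$.
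3. $h\ge c\tau^2a_2/k$ and $\Lambda\le C\tau^2a_2/k$.

*Proof.* With high probability, $\|K_m-K\|_{\mathrm{HS}}=o(k^{-3})$ and $\|\mathsf W_j\|\le3\sqrt m$ for all $j$. The latter makes $\psi_J$ Lipschitz with constant $C_J/\sqrt k$. Condition on such hidden weights.

*Item 1.* The Lipschitz bound shows that the eighth moments of $G^*$ and $\|\nabla G^*\|_F$ have expectation at most $C_J$ over $w$. Markov's inequality gives $L=\sqrt k$.

A multilinear monomial of degree $n\le3$ is $\|Z\|_F^n$ times a spherical harmonic. Its correlation with the corresponding eigenfunction of $K$ tends to one. So the coefficients of $G^*$ on these $\binom Dn$ monomials form a Gaussian vector whose covariance has all eigenvalues equal to $(1+o(1))\lambda_n$. Concentration of its norm, for $n=1$ and $n=3$, completes item 1.

*Item 2.* The entries of $H$ are among the coefficients with $n=2$. Divide $H$ by $\sqrt{\lambda_2}$, so that its covariance lies between $I/2$ and $2I$. A standard net bound gives $\|H\|\le C\sqrt k$ with high probability.

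The left side of item 2 equals $\|H\Pi-\Pi H\|_F^2$. Fix $1\le r<k$ and let $\nu=r(k-r)$. For a fixed $\Pi$, the commutator is a Gaussian vector in dimension $2\nu$ with covariance at least $I/2$. Bounding its density gives
$$\mathbb P\big(\|H\Pi-\Pi H\|_F\le t\sqrt\nu\big)\le(Ct)^{2\nu}.$$
By Szarek (1982), for $0<\theta<1$ the rank-$r$ projectors have a $\theta$-net in operator norm of size at most $(C/\theta)^\nu$. The difference of two such projectors has rank at most $2\min\{r,k-r\}\le4\nu/k$. So moving to the nearest point of the net changes the commutator by at most $C_1\theta\sqrt\nu$.

Take $t=2C_1\theta$. The union bound over the net is $(C_2\theta)^\nu$, which is at most $e^{-\nu}$ for a small absolute $\theta$. Since $\nu\ge k-1$, summing over $r$ proves item 2.

*Item 3.* We have $H_{21}=H^\top$. The bound on $h$ thus follows from item 2 when $r\ge1$, and from item 1 when $r=0$.

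For a block $G$ and a vector $v$, define
$$\mathcal N_v(G)^2=\sum_{n\ge2}n(n-1)\tau^n\|\mathsf T_n^\top v\|^2 .$$
This is a seminorm in each of $v$ and $G$, it vanishes on linear functions, and $\sqrt\Lambda=\sup_{\|v\|=1}\mathcal N_v(G)$. For unit $v$ and $\tau\le1/3$, (B.1) gives
$$\mathcal N_v(G)\le\sqrt2\,\tau\|G\|_2,\qquad \mathcal N_v(G)\le\tau\|v^\top\nabla G\|_2,\qquad \mathcal N_v(G)^2\le2\tau^2\|\mathsf T_2^\top v\|^2+2\tau^3\|v^\top\nabla G\|_2^2.\tag{G.2}$$

Decompose $G^*=c_0e_0+\langle b,Z\rangle+G'$ orthogonally, where $e_0=\|Z\|_F/\sqrt D$. We have $\mathbb Ec_0^2\le2$ and $\|v^\top\nabla e_0\|_2^2=2/D^2$. Hence $\sup_v\mathcal N_v(c_0e_0)=o(k^{-1/2})$ with high probability.

The first two summands lie in the eigenspaces of $K$ of degrees $0$ and $1$, and $G'$ is orthogonal to these spaces. Also $\lambda_n\le1/\mu_3$ for $n\ge3$. So the covariance of $G'$ has norm at most $2\lambda_2$. For $G'$, the vector $\mathsf T_2^\top v$ therefore has $4k$ coordinates of variance at most $2\lambda_2$. The Lipschitz bound on $\psi_J$ gives $\mathbb E\|v^\top\nabla G'\|_2^2\le C_J/k$. By (G.2),
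$$\mathbb E\,\mathcal N_v(G')^2\le\frac{C\tau^2a_2+C_J\tau^3}{k}\le\frac{2C\tau^2a_2}k,$$
once $\tau=\tau(J)$ is small enough.

By the first bound in (G.2), $\mathcal N_v(G')$ is a $2\tau\sqrt{\lambda_2}$-Lipschitz function of $w$. Apply Gaussian concentration on a $1/2$-net of the unit sphere with at most $5^k$ points. This gives $\sup_v\mathcal N_v(G')\le C\tau\sqrt{a_2/k}$ with high probability. ∎

*Proof of Theorem 4.7, item 2.* Work on the event of Lemma G.2. We first show that any accurate upstream block $G$ is close to a rotation of $G^*$.

Let $\mathcal P=(W^A)^\top W^A$, and let $x_1,x_2$ be the two patches. Then $\mathbb E[f_1(X)x_1x_2^\top]=U^{*\top}HU^*$, while the same matrix for $f^A$ is annihilated on both sides by $I-\mathcal P$. Bessel's inequality gives
$$\|(I-\mathcal P)U^{*\top}H\|_F\le\varepsilon_A,\qquad\|(I-\mathcal P)U^{*\top}H^\top\|_F\le\varepsilon_A .$$
Item 2 of Lemma G.2 with $r=k-1$ gives $HH^\top+H^\top H\succeq c\lambda_2(k-1)I$. Hence $\|(I-\mathcal P)U^{*\top}\|_F^2\le C_Jk\varepsilon_A^2$.

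Take a polar decomposition $U^*(W^A)^\top=SO$, with $S\succeq0$ and $O$ orthogonal. The overlap of $U^*$ and $OW^A$ is $S$, and
$$\|I-S\|\le\operatorname{tr}(I-S^2)=\|(I-\mathcal P)U^{*\top}\|_F^2 .$$
By (B.2) and the triangle inequality, $\|G-G^*(O\,\cdot)\|_2\le k^2\varepsilon_A$ for large $k$.

Both $h$ and $\Lambda$ are invariant under rotation of the channels. By the definition of $h$ and by (G.2), $\sqrt h$ and $\sqrt\Lambda$ are $\sqrt2$-Lipschitz functions of the block in $L^2(\gamma)$. If $\varepsilon_A\le k^{-3}$, they change by $o(k^{-1/2})$. So $G$ satisfies item 3 of Lemma G.2 with other absolute constants.

In particular, $\kappa$ is bounded by an absolute constant, and $1/h\le k^2$ for large $k$. Apply Theorem 4.5 with $\varepsilon=\delta=1/k$ and $Q=k^{C_0}$. ∎

### G.4 Negative Transfer

*Proof of Proposition 4.8.* Take $J=2$ and $\tau=\tau(2)$. For a small absolute constant $\theta>0$, use the teacher block
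$$G=G_0+\theta G_1,\qquad G_0=k^{-1/2}\sum_{i=1}^k|Z_{i1}|,\qquad G_1=G^*-(1-k^{-1/2})\langle b,Z\rangle,$$
where $b=\mathbb E\nabla G^*$. This is a ReLU network.

*Item 1.* Reveal $b$ to the estimator, which adds $2k$ linear functionals of $w$. Then $G$ is a known function plus $\theta G^*$. So (G.1), multiplied by $\theta^2$, bounds the error from below, and $\sum_{n>p}a_n>0$.

For the other two items, work on the event of Lemma G.2.

*Item 2.* Here $U=-W^A$. Write $G_{\rm e}$ and $G_{\rm o}$ for the even and odd parts of $G$. Then
$$\mathcal E(W^A)=4\|G_{\rm o}\|_2^2\ge2\theta^2a_3 .$$
Let $W\ne W^A$ be close enough to $W^A$ that $M=W(W^A)^\top$ has all diagonal entries at least $1/\sqrt2$. Put $t=\operatorname{tr}(I-M)>0$. For a block $G'$, define $\mathcal D(G')=\varphi_{G'}(\tau I)-\varphi_{G'}(\tau M)$. This is a sum over Hermite degrees of nonnegative quadratic forms. Since $WU^\top=-M$,
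$$\mathcal L(W)-\mathcal L(W^A)=\mathcal D(G_{\rm e})-\mathcal D(G_{\rm o}).$$

The symmetric part of $I-M$ is positive semidefinite, and $\|I-M\|_F^2\le2t$. The block $G_1$ has $\|A\|\le2/k$ and $\Lambda\le C/k$. Taylor's formula and Lemma C.1, applied to $G_1$, give
$$\mathcal D(G_1)\le\langle B(I),I-M\rangle+\tfrac\Lambda2\|I-M\|_F^2\le(\|A\|+2\Lambda)\,t\le Ct/k .$$
The same bound holds for the even and odd parts of $G_1$.

Let $c_4\ne0$ be the fourth Hermite coefficient of $|x|$. Each row of $M$ has norm at most one, so $\sum_jM_{ij}^4\le M_{ii}^2\le M_{ii}$. Keeping only degree four,
$$\mathcal D(G_0)\ge\frac{\tau^4c_4^2}k\sum_i\Big(1-\sum_jM_{ij}^4\Big)\ge\frac{\tau^4c_4^2\,t}k .$$
Since $\sqrt{\mathcal D}$ is a seminorm, for small enough $\theta$ we obtain
$$\mathcal L(W)-\mathcal L(W^A)\ge\big[(\tau^2|c_4|-C\theta)^2-C\theta^2\big]\,t/k>0 .$$

*Item 3.* The block $G_0$ has no linear coefficient and no cross-patch coefficient. So $G$ has linear coefficient $\theta b/\sqrt k$ and cross-patch coefficient $\theta H$, which gives $h\ge c/k$. Since $\mathbb E\nabla G_0\nabla G_0^\top=I/k$, (G.2) and Lemma G.2 give $\Lambda\le C/k$. Condition 4.1 holds with $L=k$, and $\varepsilon_A=0$. Theorem 4.5 with $\varepsilon=\delta=1/k$ completes the proof. ∎
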